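# On the Minimax Error Exponent for Gaussian Stationary Signals with Uncertain Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract –** White Gaussian noise is tested against a Gaussian stationary sequence whose spectral density lies in a given class, uniformly bounded above and away from zero. For a fixed false alarm probability, we find the minimax exponent of the miss probability without any dominance condition. The result covers band models with finitely many strictly feasible integral inequality constraints, rearrangement-invariant classes, and compact classes. The exponent is the minimum of a Szegő-type integral over Young measures, and one detector attains it for all these classes. The integrand is a limit of finite-dimensional rate–distortion quantities, which converge at a power rate. For a signal in noise and the constrained band models, we deduce that the Zhang–Poor dominance condition is necessary as well as sufficient for detection without loss. Finally, let a signal of in-band signal-to-noise ratio $s$ occupy an unknown set containing at least a fixed fraction $\rho$ of all frequencies. As $s\to\infty$, the loss in the exponent is asymptotic to $\pi^2\kappa(\rho)/(6\ln^2 s\,\ln\ln s)$, with $\kappa$ explicit. The model of independent frequency bins predicts a loss bounded away from zero.

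## 1. Introduction, Definitions and Main Results

From an observation $y\in\mathbf R^n$ we have to choose between the hypotheses

$$
\mathcal H_0:\ y\sim P=\mathcal N(0,\mathbf I_n),\qquad
\mathcal H_1:\ y\sim Q_f=\mathcal N(0,T_n(f)),\quad f\in\mathcal F. \tag{1}
$$

Frequency is measured by $x=\omega/\pi\in[0,1]$, and functions of $x$ are extended to even $2$-periodic functions. We put $\hat g(k)=\int_0^1g(x)\cos(\pi kx)\,dx$ and $T_n(g)=(\hat g(i-j))_{i,j=1}^n$. For a signal added to the noise, $f-1\ge0$ is the signal spectrum.

For $0<\alpha<1$, the minimax miss probability and its exponent, when the limit exists, are

$$
\beta_n(\alpha,\mathcal F)=\inf_{\mathcal D:\,P(\mathcal D)\ge1-\alpha}\ \sup_{f\in\mathcal F}Q_f(\mathcal D),
\qquad R(\mathcal F)=-\lim_{n\to\infty}\frac1n\ln\beta_n(\alpha,\mathcal F).
$$

For a known density the exponent is (see, e.g., [3])

$$
\Gamma(f)=\int_0^1\gamma(f(x))\,dx,\qquad \gamma(v)=\frac12\Big(\ln v+\frac1v-1\Big).
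$$

Hence

$$
R(\mathcal F)\le\inf_{f\in\mathcal F}\Gamma(f). \tag{2}
$$

Detection under spectral uncertainty is a classical subject [4]. The closest earlier works are those of Zhang and Poor [2] and Burnashev [1]. Zhang and Poor introduced the *dominance condition*

$$
\int_0^1\Delta(f^*(x),f(x))\,dx\ge0\quad\text{for all }f\in\mathcal F,
\qquad \Delta(v,u)=\frac12\ln\Big[1+\frac{(v-1)(u-v)}{v^2}\Big], \tag{3}
$$

under which the class may be replaced by the single density $f^*$. They pass to the limit in $n$ before taking the worst $f$. Burnashev takes the worst case for each $n$, as we do, and extends the condition to covariance matrices. He also asserts that it is necessary, which is not true for all classes (see Example 1).

Both papers concern equality in (2). Our aim is to find the exponent when equality fails. As far as we know, this was open even for a signal with limited peak spectrum and a given minimal power. The obstacle is that Szegő's theorem is not uniform in $f$. The worst densities may oscillate on the scale $1/n$, where Toeplitz matrices cannot be replaced by circulant ones.

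### 1.1. Assumptions

Fix $0<a\le1\le b<\infty$, and let $\mathcal S$ be the set of measurable functions $f:[0,1]\to[a,b]$. Throughout, $\mathcal F$ is a nonempty subset of $\mathcal S$ that does not depend on $n$.

Oscillating densities are described by *Young measures*. These are probability measures $\nu(dx,dv)=dx\,\nu_x(dv)$ on $[0,1]\times[a,b]$. A function $f$ is identified with the measure for which $\nu_x=\delta_{f(x)}$. We use the following standard facts [5].

- Under weak convergence, Young measures form a compact metrizable space, in which $\mathcal S$ is dense.
- The map $\nu\mapsto\int g\,d\nu$ is continuous if $g(x,v)$ is bounded, measurable in $x$ and continuous in $v$.
- If the limit of a sequence of functions is a function, the convergence is convergence in $L^1$.

**Definition 1.** Let $\overline{\mathcal F}$ be the closure of $\mathcal F$ among Young measures. Let $\mathcal F^\circ$ consist of those $\nu\in\overline{\mathcal F}$ for which

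$$
f_i\in\mathcal S,\ f_i\to\nu\quad\Longrightarrow\quad \operatorname{dist}_{L^1}(f_i,\mathcal F)\to0 .
$$

The class $\mathcal F$ is *regular* if $\mathcal F^\circ=\overline{\mathcal F}$.

**Proposition 1.** *The following classes are regular:*

1. *classes that are relatively compact in $L^1$;*
2. *classes in which membership of $f$ depends only on the distribution of its values;*
3. *constrained band models*

$$
\mathcal F=\Big\{f:\ f_-\le f\le f_+,\ \ \int_0^1g_j(x,f(x))\,dx\le0,\ \ j=1,\dots,r\Big\}, \tag{4}
$$

*where $f_\pm\in\mathcal S$, each $g_j$ is bounded, measurable in $x$ and continuous in $v$, and some $f_0\in\mathcal F$ satisfies all $r$ integral inequalities strictly.*

*For (4), $\overline{\mathcal F}$ is the convex set of all $\nu$ that are concentrated on $\{f_-(x)\le v\le f_+(x)\}$ and satisfy $\int g_j\,d\nu\le0$ for all $j$.*

The form (4) includes power constraints and $L^p$ ($p<\infty$) or Itakura–Saito neighborhoods of a nominal spectrum.

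### 1.2. Kullback–Leibler distance and the local exponent

Put $\ell_f=\ln(dP/dQ_f)$. An *$n$-pair* is a random pair $(Y,F)$ such that $Y\sim\mathcal N(0,\mathbf I_n)$ and $F$ takes finitely many values in $\mathcal S$. Its *cost* is

$$
L(Y,F)=\sum_f\mathbf P\{F=f\}\,D(P_{Y|F=f}\,\|\,Q_f)=I(Y;F)+\mathbf E\,\ell_F(Y), \tag{5}
$$

where $I(Y;F)$ is the mutual information. Thus the spectrum may be fitted to the noise, at the price of the information used.

Let $\sigma_f$ be the distribution of $f(x)$ for $x$ uniform on $[0,1]$.

**Definition 2.** For a probability measure $\sigma$ on $[a,b]$, put

$$
e_n(\sigma)=\frac1n\inf\{L(Y,F):\ (Y,F)\text{ is an }n\text{-pair},\ \mathbf E\,\sigma_F=\sigma\}.
$$

### 1.3. Main results

**Theorem 1.** *(a) There is a continuous convex function $e(\sigma)$, with $e(\delta_v)=\gamma(v)$, such that $\sup_\sigma|e_n(\sigma)-e(\sigma)|\le Cn^{-c}$. The constants $C,c>0$ depend only on $a,b$.*

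*(b) Put $J(\nu)=\int_0^1e(\nu_x)\,dx$. For every $\mathcal F\subseteq\mathcal S$ and $0<\alpha<1$,*

$$
\min_{\overline{\mathcal F}}J\le\liminf_{n\to\infty}\frac{-\ln\beta_n(\alpha,\mathcal F)}n
\le\limsup_{n\to\infty}\frac{-\ln\beta_n(\alpha,\mathcal F)}n\le\inf_{\mathcal F^\circ}J .
$$

*In particular, for every regular class the exponent exists, does not depend on $\alpha$, and equals*

$$
R(\mathcal F)=\min_{\nu\in\overline{\mathcal F}}\int_0^1e(\nu_x)\,dx. \tag{6}
$$

*(c) One sequence of decision regions, depending only on $a,b,\alpha$, attains the lower bound in (b) for all $\mathcal F\subseteq\mathcal S$.*

*Remark 1.* Apply (c) to one-point classes. It follows that, with the order of operations used in [2], the exponent equals $\inf_{\mathcal F}\Gamma$ for every $\mathcal F\subseteq\mathcal S$. Any loss in (2) therefore comes from requiring a guarantee that is uniform over the class.

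The next theorem settles, for a signal in noise and the classes (4), the replacement question studied in [1].

**Theorem 2.** *Let $a=1$. Let $\mathcal F$ be regular and $\overline{\mathcal F}$ convex, as is the case for (4). Then equality holds in (2) if and only if some $f^*$ in the $L^1$-closure of $\mathcal F$ satisfies (3).*

A basic case without dominance is a signal that occupies an unknown set of frequencies. For $0<\rho<1$ and $s>0$, let

$$
\mathcal F_{\rho,s}=\{1+s\mathbf 1_G:\ |G|\ge\rho\},\qquad
\mathcal B_{\rho,s}=\Big\{1\le f\le1+s:\ \int_0^1(f-1)\,dx\ge\rho s\Big\},
$$

where $G$ is any measurable subset of $[0,1]$. By Lyapunov's convexity theorem, these two classes give the same set of matrices $T_n(f)$ for every $n$. Denote their common exponent by $R(\rho,s)$. If $G$ were known, the worst exponent over $\mathcal F_{\rho,s}$ would be $\rho\gamma(1+s)$.

**Theorem 3.** *For fixed $0<\rho<1$, as $s\to\infty$,*

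$$
R(\rho,s)=\rho\,\gamma(1+s)-\frac{\pi^2\kappa(\rho)+o(1)}{6\,\ln^2s\ \ln\ln s},
\qquad \kappa(\rho)=\min_{z\in\mathbf R}\Big[\frac z{1-e^{-z}}-\rho z\Big]. \tag{7}
$$

*In particular, $\kappa(1/2)=1$.*

So ignorance of the occupied frequencies is asymptotically free. This is false for independent frequency bins (Example 3). Hence (6) differs from the single-letter answer given by the theory of arbitrarily varying sources [6].

*Remark 2.* We have no closed form for $e(\sigma)$ in general. The detector in Theorem 1(c) is universal in the spirit of Hoeffding [7], and we make no claim about its computational cost.

Section 2 contains auxiliary results. The main one shows that one long stationary experiment and many independent short ones can approximately simulate each other. Theorems 1 and 2 and Proposition 1 are proved in Section 3, and Theorem 3 in Section 4. Section 5 gives examples.

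## 2. Auxiliary Results with Proofs

In Sections 2 and 3, constants $C$ depend only on $a,b$.

### 2.1. Standard inequalities

For $y\in\mathbf R^n$ put $\tilde y(x)=\sum_ty_te^{i\pi tx}$, so that $(y,T_n(g)y)=\int_0^1g|\tilde y|^2dx$. For $f\in\mathcal S$,

$$
0\le\ln\det T_n(f)-n\int_0^1\ln f\,dx\le\sum_{k\ge1}k\,\widehat{\ln f}(k)^2. \tag{8}
$$

Indeed, the middle expression is nonnegative and nondecreasing in $n$, and the strong Szegő theorem gives its limit [8, Chs. 2, 6]. Since $T_n(f)^{-1}\le T_n(1/f)$,

$$
\ell_f(y)\le\tfrac12\ln\det T_n(f)+\tfrac12(y,T_n(1/f-1)y). \tag{9}
$$

For any matrix $A\ge0$ and any law $P'$ with finite second moments, the Donsker–Varadhan inequality gives

$$
D(P'\|Q_f)\ge\tfrac12\ln\det(\mathbf I_n+AT_n(f))-\tfrac12\mathbf E_{P'}(y,Ay). \tag{10}
$$

Finally, let $I\subseteq[0,1]$ be an interval of length $r/n$, and let $T=T_n(\mathbf 1_I)$. Then

$$
0\le T\le\mathbf I_n,\qquad\operatorname{tr}T=r,\qquad\operatorname{tr}(T-T^2)\le C\ln(2+r), \tag{11}
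$$

with an absolute constant. This follows from $\operatorname{tr}(T-T^2)=\sum_{k\in\mathbf Z}\min(|k|,n)\widehat{\mathbf 1_I}(k)^2$ and $|\widehat{\mathbf 1_I}(k)|\le\min(r/n,1/|k|)$.

### 2.2. Reduction to costs

Let $L_n(\mathcal F)$ be the infimum of $L(Y,F)$ over $n$-pairs with $F\in\mathcal F$.

**Lemma 1.** *We have $|\ln\beta_n(\alpha,\mathcal F)+L_n(\mathcal F)|\le C_\alpha\sqrt n$, where $C_\alpha$ depends only on $a,b,\alpha$.*

*Proof.* For a finitely supported prior $\pi$ on $\mathcal F$, put $Q_\pi=\sum\pi_fQ_f$ and $\ell_\pi=\ln(dP/dQ_\pi)$. Then

$$
\ell_\pi(y)=\min_w\Big[\sum_fw_f\ell_f(y)+D(w\|\pi)\Big],
$$

where $w$ ranges over probability vectors. Averaging over $P$ and minimizing over $\pi$ gives $\inf_\pi D(P\|Q_\pi)=L_n(\mathcal F)$.

The gradient of $\ell_\pi$ is a convex combination of the vectors $(T_n(f)^{-1}-\mathbf I_n)y$. By the Gaussian Poincaré inequality, $\operatorname{Var}_P\ell_\pi\le Cn$. So, for a suitable $C_\alpha$, the set

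$$
\mathcal A_\pi=\{|\ell_\pi-D(P\|Q_\pi)|\le C_\alpha\sqrt n\}
$$

has $P$-probability at least $1-\frac12\min(\alpha,1-\alpha)$. If $P(\mathcal D)\ge1-\alpha$, integration over $\mathcal D\cap\mathcal A_\pi$ gives

$$
Q_\pi(\mathcal D)\ge\tfrac12(1-\alpha)e^{-D(P\|Q_\pi)-C_\alpha\sqrt n}.
$$

This proves the lower bound on $\beta_n$.

Conversely, $Q_\pi(\mathcal A_\pi)\le e^{-L_n(\mathcal F)+C_\alpha\sqrt n}$ for every $\pi$. The functions $0\le\varphi\le1$ with $\mathbf E_P\varphi\ge1-\alpha/2$ form a convex weak-star compact set. By the minimax theorem, one of them satisfies $\mathbf E_{Q_f}\varphi\le e^{-L_n(\mathcal F)+C_\alpha\sqrt n}$ for all $f\in\mathcal F$. Passing to $\mathcal D=\{\varphi\ge1/2\}$ at most doubles both errors. $\Box$

### 2.3. Continuity in the spectrum

The next proof uses the interpolation argument of Meyers [9].

**Lemma 2.** *There is $\vartheta=\vartheta(a,b)\in(0,1)$ such that any $n$-pairs $(Y,F)$, $(Y,F')$ with the same $Y$ satisfy*

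$$
\mathbf E|\ell_F(Y)-\ell_{F'}(Y)|\le Cn\,(\mathbf E\|F-F'\|_1)^\vartheta .
$$

*Proof.* Norms are taken on the circle $\mathbf R/2\mathbf Z$ with normalized measure. Let $\Pi$ be the orthogonal projection onto the span of $e^{i\pi tx}$, $1\le t\le n$. Its $L^2$ norm is $1$, and its $L^4$ norm is bounded uniformly in $n$ by the M. Riesz theorem. By interpolation, there is $p\in(2,4]$ such that

$$
\sup_n\|\Pi\|_{p\to p}\,\frac{b-a}{b+a}<1 .
$$

The equation $T_n(f)z=y$ can be written as

$$
\tilde z-\Pi\Big[\Big(1-\frac{2f}{a+b}\Big)\tilde z\Big]=\frac{2\tilde y}{a+b}.
$$

Hence $\|\tilde z\|_p\le C\|\tilde y\|_p$. Put $\vartheta=1-2/p$ and $z'=T_n(f')^{-1}y$. Hölder's inequality gives

$$
|(y,z)-(y,z')|=|(z,T_n(f'-f)z')|\le C\|f-f'\|_{1/\vartheta}\|\tilde y\|_p^2\le C\|f-f'\|_1^\vartheta\|\tilde y\|_p^2 .
$$

Differentiation along the segment from $f$ to $f'$ gives $|\ln\det T_n(f)-\ln\det T_n(f')|\le n\|f-f'\|_1/a$. It remains to apply Hölder's inequality to the expectation and to use $\mathbf E\|\tilde Y\|_p^p\le Cn^{p/2}$. $\Box$

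Let $W$ denote the Kantorovich distance. On an atomless probability space, any random variable with law $\sigma$ is the quantile transform of a uniform one. So there is a variable with any prescribed law $\sigma'$ at $L^1$-distance $W(\sigma,\sigma')$ from it.

Apply this on the space $\{\text{values of }F\}\times[0,1]$. We obtain a function $F'$ of $F$ with $\mathbf E\sigma_{F'}=\sigma'$, and $I(Y;F')\le I(Y;F)$. Lemma 2 then gives

$$
|e_n(\sigma)-e_n(\sigma')|\le C\,W(\sigma,\sigma')^\vartheta. \tag{12}
$$

Choosing between two pairs by an independent coin shows that $e_n$ is convex. Also, $0\le e_n\le C$ and $e_n(\delta_v)=\gamma(v)$.

### 2.4. Splitting and joining frequency bands

Divide $[0,1]$ into the bands $I_j=[j/k,(j+1)/k)$, $0\le j<k$. Put $f^j(x)=f((j+x)/k)$ for even $j$, and $f^j(x)=f((j+1-x)/k)$ for odd $j$. Up to null sets, $f\mapsto(f^j)$ is a bijection from $\mathcal S$ to $\mathcal S^k$.

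**Lemma 3.** *Let $m\ge27$, $d=\lceil m^{2/3}\rceil$ and $k\ge1$.*

*(a) If $n\ge k(m+2d)$, then for every $n$-pair $(Y,F)$ there are $m$-pairs $(Y_j,F^j)$ with*

$$
L(Y,F)\ge\sum_jL(Y_j,F^j)-Ckm^{1-\vartheta/3}.
$$

*(b) If $n\le k(m-2d)$, then for any independent $m$-pairs $(Y_j,F_j)$ there is an $n$-pair $(Y,F)$ with $F^j=F_j$ and*

$$
L(Y,F)\le\sum_jL(Y_j,F_j)+Ckm^{1-\vartheta/3}.
$$

*Proof.* We use a cosine-modulated filter bank. Let $T(g)$ be the doubly infinite Toeplitz matrix of $g$. The functions $\sqrt k\,\mathbf 1_{I_j\cup(-I_j)}(x)e^{i\pi klx}$, $0\le j<k$, $l\in\mathbf Z$, form an orthonormal basis on the circle. Their sequences of Fourier coefficients are the rows of a real unitary operator $A_0$, and

$$
A_0T(g)A_0^*=\bigoplus_jT(g^j).
$$

Put $\delta=m^{-1/3}$ and $\phi(u)=\min(1,u/\delta,(1-u)/\delta)$. Let $\phi_k(x)=\phi(kx-j)$ on $I_j$, and let $A=A_0T(\phi_k)$. Then

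$$
AT(g)A^*=\bigoplus_jT(\phi^2g^j),\qquad A^*\Big(\bigoplus_jT(g^j)\Big)A=T(\phi_k^2g). \tag{13}
$$

With $r=kl-t$, the entry of $A$ in row $(j,l)$ and column $t$ is

$$
k^{-1/2}w(r/k)\cos\frac{\pi r(j+1/2)}k,\qquad w(v)=\int_0^1\phi(u)\cos\big(\pi v(u-\tfrac12)\big)\,du .
$$

Two integrations by parts give $|w(v)|\le1/(\delta v^2)$.

The part of $A$ with $ik\le r<(i+1)k$ is, up to a shift, a direct sum of identical $k\times k$ blocks. Its norm is at most $\sqrt2\sup_{[i,i+1]}|w|$. Indeed, the cosines are the real part of a submatrix of the Fourier matrix of order $2k$, with columns multiplied by phases.

Therefore deleting all entries outside $-dk\le r<dk$ changes $A$ by at most $C/(\delta d)\le C\delta$ in norm. After dividing by $1+C\delta$, we obtain an operator $A'$ supported on $-dk\le kl-t<dk$, with $\|A'\|\le1$ and $\|A'-A\|\le C\delta$.

For a finite matrix $B$ with $\|B\|\le1$, consider the channel

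$$
y\mapsto By+(\mathbf I-BB^T)^{1/2}\xi ,
$$

where $\xi$ is independent standard noise. It maps $\mathcal N(0,V)$ to $\mathcal N(0,\mathbf I+B(V-\mathbf I)B^T)$. In particular, it maps white noise to white noise, and it keeps the eigenvalues of the covariance in $[a,b]$.

Write $\bar f=1+\phi_k^2(f-1)$.

For (a), let $B$ consist of the rows of $A'$ with $d\le l<d+m$. All their nonzero entries lie in the columns $1\le t\le n$. By (13), the image of $Q_f$ has covariance within $C\delta$ of $\bigoplus_jT_m(\bar f^j)$ in norm.

For (b), let $B$ consist of the rows $1\le t\le n$ of $A'^*$. All their nonzero entries lie in the columns with $1-d\le l\le m-d$. By (13), the image of $\bigotimes_jQ_{f^j}$ has covariance within $C\delta$ of $T_n(\bar f)$.

In both cases apply the data processing inequality to the first expression in (5), and then write the output cost in the second form. Removing the covariance error changes the log-likelihood ratio by at most $C\delta(km+|y|^2)$. Since $\|\bar f^j-f^j\|_1\le C\delta$, Lemma 2 lets us replace $\bar f$ by $f$ at a cost of $Ckm\delta^\vartheta$.

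This proves (b). In (a) the output blocks $Y_j$ are independent, so $I((Y_j)_j;F)\ge\sum_jI(Y_j;F^j)$, which completes the proof. $\Box$

## 3. Proofs of Theorem 1 and Theorem 2

### 3.1. Existence of the local exponent

Fix $m$ and let $n\to\infty$. Apply Lemma 3(a) with $k=\lfloor n/(m+2d)\rfloor$. Since $\sigma_f=k^{-1}\sum_j\sigma_{f^j}$ and $e_m$ is convex,

$$
ne_n(\sigma)\ge km\,[e_m(\sigma)-Cm^{-\vartheta/3}].
$$

Apply Lemma 3(b) with $k=\lceil n/(m-2d)\rceil$ to independent copies of a nearly optimal pair. This gives

$$
ne_n(\sigma)\le km\,[e_m(\sigma)+Cm^{-\vartheta/3}].
$$

Hence $\limsup_n|e_n(\sigma)-e_m(\sigma)|\le Cm^{-\vartheta/3}$, and Theorem 1(a) follows. The limit $e$ is convex and satisfies (12).

For a Young measure $\nu$ put

$$
\nu^j=k\int_{I_j}\nu_x\,dx,\qquad J_k(\nu)=\frac1k\sum_je(\nu^j).
$$

The function $J_k$ is continuous, and $J_k\le J$ by Jensen's inequality. Along $k=2^i$ it increases to $J$, by Jensen's inequality and the Lebesgue differentiation theorem. Compactness therefore gives

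$$
\min_{\overline{\mathcal F}}J_{2^i}\uparrow\min_{\overline{\mathcal F}}J. \tag{14}
$$

### 3.2. Lower bound and the universal detector

Fix $k$. The set $\mathcal S$ is covered by finitely many classes of the form

$$
\mathcal U=\{f:\ W(\sigma_{f^j},\sigma_j)\le1/k\ \text{ for all }j\}.
$$

If $F\in\mathcal U$, then $W(\mathbf E\sigma_{F^j},\sigma_j)\le1/k$. Use Lemma 3(a) with the largest admissible $m$, so that $km/n\to1$. Together with (12), it gives

$$
\liminf_n\frac{L_n(\mathcal U)}n\ge\sup_{f\in\mathcal U}J_k(f)-Ck^{-\vartheta}.
$$

For each class of the cover take the region supplied by Lemma 1, with false alarm probabilities summing to $\alpha2^{-k}$. Let $\mathcal D_{n,k}$ be the intersection of these regions. There is $n_k\ge k$ such that

$$
Q_f(\mathcal D_{n,k})\le\exp\{-n[J_k(f)-Ck^{-\vartheta}]\}\qquad\text{for all }f\in\mathcal S,\ n\ge n_k .
$$

The region $\mathcal D_n=\bigcap_{k:\,n_k\le n}\mathcal D_{n,k}$ has false alarm probability at most $\alpha$. By (14), it attains the lower bound in (b) for every $\mathcal F$. This also proves (c).

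### 3.3. Upper bound

Let $\nu\in\mathcal F^\circ$. Fix $m$ and put $k=\lceil n/(m-2d)\rceil$. Choose independent $m$-pairs with $\mathbf E\sigma_{F_j}=\nu^j$ and costs at most $me_m(\nu^j)+1$. Lemma 3(b) joins them into an $n$-pair. Since $J_k\le J$,

$$
\limsup_n\frac{L(Y,F)}n\le J(\nu)+Cm^{-\vartheta/3}.
$$

For continuous $g$, the integral $\int_0^1g(x,F(x))\,dx$ is a sum of $k$ independent terms of size $O(1/k)$, and its mean tends to $\int g\,d\nu$. Thus $F\to\nu$ in probability.

By Definition 1, there is a function $F'$ of $F$, with values in $\mathcal F$, such that $\mathbf E\|F-F'\|_1\to0$. By Lemma 2,

$$
L_n(\mathcal F)\le L(Y,F')\le L(Y,F)+o(n).
$$

Apply Lemma 1 and let $m\to\infty$. Theorem 1 is proved. $\Box$

### 3.4. Proof of Proposition 1

In case 1, $\overline{\mathcal F}$ is the $L^1$-closure of $\mathcal F$, and the claim is immediate.

In case 2, let $f_i\to\nu$ and $f_i'\to\nu$ with $f_i'\in\mathcal F$. The quantile construction gives a function with distribution $\sigma_{f_i'}$ at distance $W(\sigma_{f_i},\sigma_{f_i'})\to0$ from $f_i$. This function belongs to $\mathcal F$.

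In case 3, the stated convex set is closed and contains $\mathcal F$. Let $\nu$ belong to it, and let $f_i\to\nu$. Truncation to $[f_-,f_+]$ changes $f_i$ by $o(1)$ in $L^1$. After it, all the constraint integrals are at most some $\eta_i\ge0$, with $\eta_i\to0$. Those of $f_0$ are at most some $-\varepsilon<0$.

Put $t_i=\eta_i/(\eta_i+\varepsilon)$. By Lyapunov's theorem, we can replace $f_i$ by $f_0$ on a set of measure $t_i$ so that each constraint integral becomes at most $(1-t_i)\eta_i-t_i\varepsilon=0$. Hence $\operatorname{dist}_{L^1}(f_i,\mathcal F)\to0$. As $\mathcal S$ is dense, it follows that $\nu\in\overline{\mathcal F}$ and $\nu\in\mathcal F^\circ$. $\Box$

### 3.5. Proof of Theorem 2

The function $\Delta$ in (3) turns out to be the derivative of $e$ at a point mass.

**Lemma 4.** *Let $a=1$, $u,v\in[1,b]$ and $\sigma_t=(1-t)\delta_v+t\delta_u$. Then, for every $\sigma$,*

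$$
e(\sigma)\ge\gamma(v)+\int\Delta(v,w)\,\sigma(dw),\qquad\text{and}\qquad
\lim_{t\downarrow0}\frac{e(\sigma_t)-\gamma(v)}t=\Delta(v,u). \tag{15}
$$

*Proof.* The inequality follows from (10) with $A=(1-1/v)\mathbf I_n$ and the lower bound in (8). By convexity, it remains to show the following: if $u\ne v$ and $\theta>\Delta(v,u)$, then $e(\sigma_t)<\gamma(v)+\theta t$ for some $t>0$.

Let $n=km$ with $m\ge2$, and put $T_j=T_n(\mathbf 1_{I_j})$. For $z\in\{0,1\}^k$, let $f_z$ equal $u$ on the bands with $z_j=1$ and $v$ elsewhere.

A smooth function on $[0,1]$ differs from its chord by at most a constant times $t(1-t)$. Apply this to the eigenvalues of $\sum z_jT_j$, and use $\operatorname{tr}T_iT_j\ge0$, (9) and (11). We get

$$
\ell_{f_z}(Y)-\theta m\sum_jz_j\le\frac n2\ln v+\frac12\Big(\frac1v-1\Big)|Y|^2-\sum_jz_jS_j,
$$

where

$$
S_j=m\theta-\frac m2\ln\frac uv-\frac12\Big(\frac1u-\frac1v\Big)(Y,T_jY)-C\ln m .
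$$

Note that $1+1/u-1/v\ge1/b$. The same chord estimate, applied to $\ln\det(\mathbf I_n+(1/u-1/v)T_j)$, gives

$$
\ln\mathbf Ee^{S_j}\ge m(\theta-\Delta(v,u))-C\ln m .
$$

Fix $m$ so that $\mathbf Ee^{S_j}\ge3$ for all $k,j$. Choose $p\in(1,2]$ with $1+p(1/u-1/v)>0$. Since $\operatorname{tr}T_j=m$, the moments $\mathbf Ee^{pS_j}$ are bounded uniformly in $k,j$. We have $\ln(1+w)\ge w-C_p|w|^p$ for $w\ge-1/2$. So there is $\varepsilon>0$, independent of $k,j$, such that

$$
\mathbf E\ln(1-\varepsilon+\varepsilon e^{S_j})\ge\varepsilon .
$$

Given $Y$, draw the $z_j$ independently, with $z_j=1$ having probability $\varepsilon e^{S_j}/(1-\varepsilon+\varepsilon e^{S_j})$. Comparison with the product Bernoulli$(\varepsilon)$ law gives

$$
I(Y;z)\le\sum_j\mathbf E\big[z_jS_j-\ln(1-\varepsilon+\varepsilon e^{S_j})\big].
$$

With $t_n=k^{-1}\sum_j\mathbf Ez_j$, we obtain $e_n(\sigma_{t_n})\le\gamma(v)+\theta t_n-\varepsilon/m$. Any limit point $t$ of $t_n$ satisfies the same inequality with $e$ in place of $e_n$. It is positive because $e(\sigma_0)=\gamma(v)$. $\Box$

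Suppose that (3) holds. By continuity, $\int\Delta(f^*(x),v)\,d\nu\ge0$ for all $\nu\in\overline{\mathcal F}$. Then (15) gives $J(\nu)\ge\Gamma(f^*)\ge\inf_{\mathcal F}\Gamma$. So (2) is an equality.

For the converse, note that $\gamma(u)=\max_{c\ge0}\frac12[\ln(1+cu)-c]$, with the unique maximizer $c=1-1/u$. Taking $c=1-1/v$ gives

$$
\Delta(v,u)<\gamma(u)-\gamma(v),\qquad u\ne v. \tag{16}
$$

By (15), (16) and convexity, $e(\frac12\delta_u+\frac12\delta_v)<\frac12\gamma(u)+\frac12\gamma(v)$ for $u\ne v$. Average over independent $u,v\sim\sigma$. Jensen's inequality shows that $e(\sigma)<\int\gamma\,d\sigma$ unless $\sigma$ is a point mass.

Now suppose that (2) is an equality, and let $\nu^*$ minimize $\int\gamma\,d\nu$ over $\overline{\mathcal F}$. The minimum is $\inf_{\mathcal F}\Gamma=R(\mathcal F)\le J(\nu^*)$. So almost every $\nu_x^*$ is a point mass. Thus $\nu^*$ is a function $f^*$ in the $L^1$-closure of $\mathcal F$, and it minimizes $J$.

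For $f\in\mathcal F$, the Young measure $(1-t)\delta_{f^*(x)}+t\delta_{f(x)}$ lies in $\overline{\mathcal F}$. The right derivative of $J$ along it at $t=0$ is therefore nonnegative. By (15) and monotone convergence, this derivative is the integral in (3). $\Box$

## 4. Signals with Unknown Spectral Support: Proof of Theorem 3

Put

$$
\lambda=\ln s,\qquad\tau=\frac{3\lambda^2\ln\lambda}{4\pi^2}.
$$

We must show that $2\tau[\rho\gamma(1+s)-R(\rho,s)]\to\kappa(\rho)/4$. In this section constants do not depend on $s$. The symbol $o(\cdot)$ refers to $s\to\infty$, which is taken after $n\to\infty$.

The mechanism resembles the Imry–Ma argument for magnets in a random field [10]. The signal hides in bands where the periodogram of the noise happens to be high. Each band edge costs about $\tau$, through the determinant of the covariance matrix.

We use the stretched frequency $t=nx\in[0,n]$. For a function $h$ on $[0,n]$, extended evenly and $2n$-periodically, let $\hat h_k$ be the Fourier coefficients of $h(nx)$. Let $\operatorname{TV}(h)$ be its total variation on $[0,n]$. Put

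$$
d_h(r)=\int_0^n(h(t+r)-h(t-r))^2dt,\qquad H_\lambda(h)=\int_\lambda^\infty\frac{d_h(r)}{2r^2}\,dr .
$$

By Parseval's identity, $d_h(r)=8n\sum_{k\ge1}\hat h_k^2\sin^2(\pi kr/n)$. Hence

$$
H_\lambda(h)=2\pi^2\sum_{k\ge1}km_k\hat h_k^2,\qquad m_k=\frac{2n}{\pi^2k}\int_\lambda^\infty\frac{\sin^2(\pi kr/n)}{r^2}\,dr. \tag{17}
$$

Here $0\le m_k\le1$ and $km_k\le2n/(\pi^2\lambda)$. For $H_0$ the same formula holds with $m_k=1$.

### 4.1. A determinant bound for arbitrary sets

For a fixed union of intervals, the logarithmic cost of an edge is classical [11]. For one interval and growing $s$, see [12]. We need an inequality valid for all sets. Its proof uses a change of variables in Heine's formula, a method employed by Johansson [13].

**Lemma 5.** *Let $G\subseteq[0,1]$ be measurable, $\chi(t)=\mathbf 1_G(t/n)$, $\lambda\ge1$ and $0\le\theta\le\lambda$. Then*

$$
\ln\det T_n(e^{\theta\mathbf 1_G})\ge n\theta|G|+\Big(1-\frac1\lambda\Big)\frac{\theta^2}{2\pi^2}H_\lambda(\chi).
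$$

*Proof.* Integrals without limits are over $\mathbf R/2\mathbf Z$ with normalized measure. Put $g=\theta\mathbf 1_G$ and

$$
q(x)=1+\frac1{2\pi^2}\int_\lambda^\infty\frac{2g(x)-g(x+2r/n)-g(x-2r/n)}{r^2}\,dr .
$$

Then $|q-1|\le\pi^{-2}$, $\int q=1$, and $\hat q(k)=km_k\hat g(k)/n$ for $k\ge1$. Let $\Phi$ be an increasing bi-Lipschitz map, with $\Phi(x+2)=\Phi(x)+2$, that takes the uniform distribution to the density $q$.

Heine's formula states that $\det T_n(e^g)=\mathbf E\exp\sum_jg(x_j)$, where $x_1,\dots,x_n$ have joint density

$$
\frac1{n!}\prod_{j\ne l}\Big|2\sin\frac{\pi(x_j-x_l)}2\Big| .
$$

These points have intensity $n$. Their pair intensity is $n^2-K(x-x')$, where $K(x)=\sin^2(\pi nx/2)/\sin^2(\pi x/2)\ge0$.

Substitute $\Phi(x_j)$ for $x_j$ in the integral and apply Jensen's inequality. We get

$$
\ln\det T_n(e^g)\ge n\int gq-n\int q\ln q+\iint[n^2-K(x-x')]\,\zeta(x,x'),
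$$

with the bounded function

$$
\zeta(x,x')=\ln\left|\frac{\sin(\pi(\Phi(x)-\Phi(x'))/2)}{\sin(\pi(x-x')/2)}\right| .
$$

For $0<u<2$, the mean of $\Phi(x+u)-\Phi(x)$ is $u$. Since $\ln\sin$ is concave, $\int\zeta(x+u,x)\,dx\le0$. So the term containing $K$ may be dropped. The Fourier series of $\ln|2\sin(\pi x/2)|$ gives $\iint\zeta=-\sum_{k\ge1}\hat q(k)^2/k$.

Let $\Sigma=\sum_{k\ge1}km_k\hat g(k)^2=\theta^2H_\lambda(\chi)/(2\pi^2)$. Then

$$
n\int gq=n\theta|G|+2\Sigma,\qquad n^2\sum_{k\ge1}\frac{\hat q(k)^2}k\le\Sigma,\qquad
n\int q\ln q\le n\int(q-1)^2\le\frac{4\Sigma}{\pi^2\lambda}.
$$

These three relations prove the lemma. $\Box$

### 4.2. The periodogram and Brownian motion

For $Y\sim\mathcal N(0,\mathbf I_n)$ put $Z(t)=|\tilde Y(t/n)|^2/n-1$. Every moment of $Z(t)$ is bounded uniformly in $n,t$.

Fix $N>0$ and cut $[0,n]$ into windows of length $2\tau^2N$, with left ends $t_j$. For each complete window put

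$$
B_j(v)=\frac1{2\tau}\int_{t_j}^{t_j+2\tau^2v}Z(t)\,dt,\qquad0\le v\le N .
$$

As $\tau\to\infty$, these processes converge weakly in $C[0,N]$ to a standard Brownian motion $B$, uniformly in $n$ and $j$. To see this, note that an increment over a length $v$ equals $[(Y,TY)-\operatorname{tr}T]/(2\tau)$, with $T$ as in (11) and $r=2\tau^2v$. Its variance is at most $v$ and tends to $v$. Linear combinations of increments are centered quadratic forms with operator norm $O(1/\tau)$, so they are asymptotically normal. By the equivalence of moments of Gaussian quadratic forms, the $p$-th absolute moment of an increment is at most $C_pv^{p/2}$. Kolmogorov's criterion now gives tightness, and it bounds all moments of the Hölder-$\frac13$ norms.

For $w\in C[0,N]$, $c>0$ and $\mu\in\mathbf R$, define

$$
\Psi_{c,\mu}(w)=\sup_h\Big[\int_0^Nh\,(dw+\mu\,dv)-c\operatorname{TV}(h)\Big],\qquad
\psi_c(\mu)=\frac\mu{1-e^{-4c\mu}},
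$$

$$
U^\pm(c,\mu)=\sup_h\Big[\int_0^nh\Big(\pm\frac Z2+\frac\mu{2\tau}\Big)dt-c\tau\operatorname{TV}(h)\Big].
$$

The suprema are over $[0,1]$-valued functions of bounded variation on the interval of integration, and $\psi_c(0)=1/(4c)$. Up to boundary terms, $\Psi$ is the upward truncated variation studied in [14]. Part (a) below belongs to that theory, and we include a short proof.

**Lemma 6.** *(a) We have $|\mathbf E\Psi_{c,\mu}(B)-N\psi_c(\mu)|\le2c$. The lower bound holds even if $h$ is restricted to indicators of finite unions of intervals.*

*(b) We have $\limsup_{s\to\infty}\limsup_{n\to\infty}\dfrac{2\tau}n\mathbf EU^\pm(c,\mu)\le\psi_c(\mu)$.*

*Proof.* (a) Let $X$ be the stationary Brownian motion with drift $\mu$, reflected in $[-c,c]$:

$$
dX=dB+\mu\,dv-dK^++dK^- .
$$

Here $K^\pm$ increases only when $X=\pm c$. The stationary density is proportional to $e^{2\mu x}$, and the mean rate of growth of $K^+$ is half its value at $c$. Hence $\mathbf EK^+(N)=N\psi_c(\mu)$.

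Integration by parts gives $\int h\,dX\le c(2+\operatorname{TV}(h))$. Therefore $\Psi_{c,\mu}(B)\le K^+(N)+2c$.

Now let $h$ be the indicator of the times at which the next boundary point visited by $X$ is $+c$. It jumps up only when $X=-c$, and down only when $X=c$. Also, $\int h\,dK^+=K^+(N)$ and $\int h\,dK^-=0$. This $h$ gives a value of at least $K^+(N)-2c$.

(b) If $\|w-w'\|_\infty\le c$, then $\Psi_{c,\mu}(w)\le\operatorname{TV}(w')+2c+|\mu|N$. Take for $w'$ a piecewise linear interpolation of $w$. This shows that the convex functional $\Psi_{c,\mu}$ is locally bounded, hence continuous. It also bounds $\Psi_{c,\mu}(w)$ by a polynomial in the Hölder-$\frac13$ norm of $w$. Consequently $\mathbf E\Psi_{c,\mu}(\pm B_j)\to\mathbf E\Psi_{c,\mu}(B)$ uniformly.

Next, $U^\pm\le\tau\sum_j\Psi_{c,\mu}(\pm B_j)$, apart from the incomplete window, whose expected contribution is bounded in $n$. So the double upper limit is at most $\psi_c(\mu)+2c/N$. Let $N\to\infty$. $\Box$

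Note that

$$
\min_\mu[\psi_1(\mu)-\rho\mu]=\kappa(\rho)/4. \tag{18}
$$

### 4.3. Lower bound

Consider any $n$-pair with $F=1+s\mathbf 1_G$ and $|G|\ge\rho$. Let $\chi(t)=\mathbf 1_G(t/n)$, $H=H_\lambda(\chi)$ and $M=H/(3\ln\lambda)$. The quantity $M$ acts as the number of band edges.

Put $\eta=\lambda^{-3}$ and $s'=s\eta-1/\eta$. For large $s$ and $0\le u\le1$,

$$
1+(\eta+u)(1+su)\ge(1+s'u)(1+u/\eta)\ge(1+s'u)(1+1/\eta)^u .
$$

Also, $(1+s')(1+1/\eta)\ge1+s$, and $\theta=\ln(1+s')$ satisfies $\theta\le\lambda$ and $\theta/\lambda\to1$.

For each value of $F$, use (10) with $A=\eta\mathbf I_n+T_n(\mathbf 1_G)$, which commutes with $T_n(F)$. Apply the displayed inequality to the eigenvalues of $T_n(\mathbf 1_G)$, and then apply Lemma 5. We obtain

$$
L(Y,F)\ge\mathbf E\Big[n|G|\gamma(1+s)+(1-o(1))\tau M-\frac12\int_0^n\chi Z\,dt\Big]-o(n/\tau), \tag{19}
$$

uniformly over the pairs.

To bound the integral we smooth $\chi$ on two scales. Let $h_r(t)$ be the average of $\chi$ over $[t-r,t+r]$. Since $\chi$ takes only the values $0$ and $1$, we have $\operatorname{TV}(h_r)=d_\chi(r)/(2r)$. Thus $H=\int_\lambda^\infty\operatorname{TV}(h_r)\,dr/r$. So there are $r_1\in[\lambda,\lambda^4]$ and $r_0\in[\lambda,\lambda^{3/2}]$ with

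$$
\operatorname{TV}(h_{r_1})\le M,\qquad\operatorname{TV}(h_{r_0})\le6M .
$$

The triangle inequality gives $d_\chi(u)\le d_\chi(v)+d_\chi(v+u)$. Average it over $v\in[r,2r]$. For $r\ge\lambda$, with norms on $[0,n]$, we get

$$
\|\chi-h_r\|_1\le\sup_{0\le u\le r/2}d_\chi(u)\le\frac2r\int_r^{3r}d_\chi(v)\,dv\le36rH .
$$

Hence $g=h_{r_0}-h_{r_1}$ satisfies

$$
\operatorname{TV}(g)\le7M,\qquad\|g\|_1\le216\,\lambda^4M\ln\lambda=o(\tau^2)M .
$$

Moreover, $\lambda^{1/4}\|\chi-h_{r_0}\|_1\le o(\tau)M$.

Fix $\mu\in\mathbf R$ and $0<\delta<1/8$. We treat the three terms of $\chi=h_{r_1}+g+(\chi-h_{r_0})$ in turn. Since $\int_0^nh_{r_1}dt=n|G|$,

$$
\frac12\int_0^nh_{r_1}Z\,dt\le U^+(1-8\delta,\mu)+(1-8\delta)\tau M-\frac{\mu n|G|}{2\tau}.
$$

Treating the positive and negative parts of $g$ separately gives

$$
\frac12\int_0^ngZ\,dt\le U^+(\delta,-\delta^{-2})+U^-(\delta,-\delta^{-2})+7\delta\tau M+o(\tau)M .
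$$

Finally,

$$
\int_0^n|\chi-h_{r_0}|\,|Z|\,dt\le o(\tau)M+\int_0^n(|Z|-\lambda^{1/4})_+dt .
$$

By the moment bounds on $Z$, the last integral has expectation $O(n\lambda^{-3})=o(n/\tau)$.

Substitute these bounds into (19). For large $s$, the total coefficient of $M$ is $(\delta-o(1))\tau>0$, and the coefficient of $|G|$ is positive. So we may drop $M$ and replace $|G|$ by $\rho$. Lemmas 1 and 6(b) give

$$
\limsup_{s\to\infty}2\tau[\rho\gamma(1+s)-R(\rho,s)]\le\psi_{1-8\delta}(\mu)-\rho\mu+\frac{2\delta^{-2}}{e^{4/\delta}-1}.
$$

Let $\delta\to0$ and use (18). The upper limit is at most $\kappa(\rho)/4$.

### 4.4. Upper bound

We first construct rules that choose bands from a Brownian path. Consider finite unions of nondegenerate closed intervals with rational ends, contained in $(0,N)$. Keeping a set away from $0$ and $N$ adds at most two edges. So, by Lemma 6(a) and monotone convergence, there is a finite family of such sets for which

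$$
\mathbf E\max_G\Big[\int_GdB+\mu|G|-\operatorname{TV}(\mathbf 1_G)\Big]\ge N\psi_1(\mu)-5 .
$$

The maximizer $G(B)$ is almost surely unique, and hence locally constant at almost every path. For every $\mu'$, Lemma 6(a) also gives

$$
\mathbf E\Big[\int_{G(B)}dB+\mu'|G(B)|-\operatorname{TV}(\mathbf 1_{G(B)})\Big]\le N\psi_1(\mu')+2 .
$$

Comparing the two bounds shows that $\mathbf E|G(B)|/N\to\psi_1'(\mu)$ as $N\to\infty$.

The derivative $\psi_1'$ is continuous and increases strictly from $0$ to $1$. Fix $\varepsilon>0$. Take two values of $\mu$ close to the minimizer in (18), one on each side, and then fix a large $N$. We obtain two rules $G_\pm$ with

$$
\mathbf E|G_-|<\rho N<\mathbf E|G_+|,\qquad
\mathbf E\Big[\int_{G_\pm}dB-\operatorname{TV}(\mathbf 1_{G_\pm})\Big]>N\Big(\frac{\kappa(\rho)}4-\varepsilon\Big).
$$

By the weak convergence and moment bounds of Section 4.2, these inequalities hold, with a uniform margin, for all $B_j$ when $s$ is large.

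Apply one of the two rules in every complete window, and let $G\subset[0,n]$ be the union of the chosen sets. Select the rule by an independent coin, biased so that $\mathbf E|G|=\rho n$. This is possible for large $n$. If $M$ now denotes the number of edges of $G$, then $M\le Cn/\tau^2$ and

$$
\mathbf E\Big[\frac12\int_GZ\,dt-\tau M\Big]\ge\frac n{2\tau}\Big(\frac{\kappa(\rho)}4-2\varepsilon\Big). \tag{20}
$$

Here and below, constants may depend on $\rho$ and $\varepsilon$.

Smooth the edges by putting

$$
h(t)=(1-\operatorname{dist}(t,G)/\lambda)_+,\qquad F(t/n)=(1+s)^{h(t)} .
$$

By (8), (9) and (17),

$$
\ell_F(Y)\le n\Gamma(F)+\frac{\ln^2(1+s)}{4\pi^2}H_0(h)-\frac12\int_0^n\Big(1-\frac1{F(t/n)}\Big)Z(t)\,dt. \tag{21}
$$

The transition zones $\{0<h<1\}$ lie in a nonrandom set of measure $O(n\lambda/\tau^2)$. Since $\lambda^2=o(\tau)$, the first term in (21) has mean $n\rho\gamma(1+s)+o(n/\tau)$. The last term has mean $-\frac12\mathbf E\int_GZ\,dt+o(n/\tau)$.

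For the middle term, use $d_h(r)\le2rM\min(1,2r/\lambda)$ and $d_h(r)\le n$. They give

$$
H_0(h)\le2M+M\ln\frac{\tau^2}\lambda+\frac n{2\tau^2}.
$$

As $\ln(\tau^2/\lambda)=(3+o(1))\ln\lambda$, the middle term is at most $\tau M+o(n/\tau)$.

Each window offers a bounded number of choices, so $I(Y;F)=O(n/\tau^2)$. Combining these estimates with (20), we get

$$
\frac{L(Y,F)}n\le\rho\gamma(1+s)-\frac1{2\tau}\Big(\frac{\kappa(\rho)}4-2\varepsilon-o(1)\Big).
$$

The measure $\sigma=\mathbf E\sigma_F$ is supported on $[1,1+s]$ and has mean at least $1+\rho s$. By Proposition 1, the Young measure $\nu_x\equiv\sigma$ belongs to $\overline{\mathcal B_{\rho,s}}$. Theorem 1 gives

$$
R(\rho,s)\le e(\sigma)\le L(Y,F)/n+\sup|e-e_n| .
$$

Let $n\to\infty$, then $s\to\infty$, and then $\varepsilon\to0$. Together with Section 4.3, this proves (7). $\Box$

## 5. Examples

**Example 1.** If $\mathcal F$ is relatively compact in $L^1$, then (6) gives $R(\mathcal F)=\inf_{\mathcal F}\Gamma$, whether or not dominance holds.

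For instance, take the two densities $1+\mathbf 1_{[0,1/2]}$ and $1+\mathbf 1_{(1/2,1]}$. They have the same value of $\Gamma$, so by (16) neither satisfies (3). Yet there is no loss. Thus convexity cannot be dropped from Theorem 2.

The matrices $M=\operatorname{diag}(2\mathbf I_{n/2},\mathbf I_{n/2})$ and $V=\operatorname{diag}(\mathbf I_{n/2},2\mathbf I_{n/2})$ behave in the same way. The intersection of their two likelihood ratio regions, each of level $\alpha/2$, is lossless. However, the ratio of their Gaussian densities has $\mathbf E_P[p_V/p_M]=(4/3)^{n/4}$. So the condition $\mathbf E_P[p_V/p_M]\le e^{o(n)}$ of [1, Theorem 1] is not necessary in general.

**Example 2.** For the band model $\mathcal B_{\rho,s}$, inequality (2) is strict for every $s>0$ and $0<\rho<1$.

Indeed, by (16), a density $f^*$ satisfying (3) would be the unique minimizer of $\Gamma$. By rearrangement invariance it would be constant, and hence equal to $v=1+\rho s$. But $\Delta(v,\cdot)$ is strictly concave and vanishes at $v$. So (3) fails for $f=1+s\mathbf 1_G$ with $|G|=\rho$, and Theorem 2 applies.

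For $s\le1$, the function $\gamma$ is convex on $[1,1+s]$, and the flat spectrum minimizes $\Gamma$. Even then the class cannot be replaced by it.

**Example 3.** Replace $\mathcal F_{\rho,s}$ by its model with independent bins. This consists of the diagonal covariance matrices with at least $\rho n$ entries equal to $1+s$ and the rest equal to $1$. The proof of Lemma 1 applies to it unchanged.

Occupy bin $i$ with probability $\rho+\varepsilon$ or $\rho-\varepsilon$, according to whether $Y_i^2$ is above or below its median. This uses $O(\varepsilon^2)n$ nats of information. For $s\ge1$, it lowers the mean log-likelihood ratio from $n\rho\gamma(1+s)$ by at least $c\varepsilon n$, with an absolute constant $c>0$. Adding $O(\sqrt n)$ bins on average meets the constraint.

For a small fixed $\varepsilon$, the loss in this model is therefore at least some $c(\rho)>0$ for all $s\ge1$. By Theorem 3, the loss for the stationary signal tends to zero. So for all large $s$ the two models have different minimax exponents.
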